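# Penalized drift estimation for a multidimensional diffusion from adversarially corrupted observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary diffusion in $\mathbb R^d$, with unknown drift and unknown diffusion matrix, is sampled at $n+1$ times with step $\Delta$. An adversary then replaces up to $\varepsilon n$ of the sampled positions by arbitrary points. We construct a penalized estimator of the drift on a compact set and prove that it satisfies the oracle inequality of Schmisser (2013), with one more term in the penalty. This term does not depend on $\Delta$. We prove matching lower bounds over isotropic, anisotropic and additive Besov classes. For isotropic smoothness $\alpha\ge1$, the minimax risk has the exact order
$$(n\Delta)^{-2\alpha/(2\alpha+d)}+\min\big(\varepsilon,\ \varepsilon^{4\alpha/(2\alpha+d+2)}\big).$$
This rate can be reached when either the smoothness or $\varepsilon$ is unknown, but not when both are.

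**Key words:** Drift, Model selection, Multidimensional diffusions, Adversarial corruption, Minimax rates.

## 1 Introduction

Let $(X_t)_{t\ge0}$ be a stationary solution in $\mathbb R^d$ of
$$dX_t=b(X_t)\,dt+\Sigma(X_t)\,dW_t, \tag{1}$$
where $W$ is a $d$-dimensional Brownian motion. The process is sampled with step $\Delta$ up to time $T=n\Delta$, and $n\Delta^2$ is bounded. The function to be estimated is the restriction $b_K$ of $b$ to $K=[0,1]^d$.

Following the scalar study of Comte *et al.* (2007), Schmisser (2013) selects a least squares estimator among spline spaces of dimensions $D_m$. For reversible elliptic diffusions, her Theorem 2 bounds its empirical risk by a multiple of $\inf_m(\|b_K-b_m\|^2+D_m/T)$, where $b_m$ is the projection of $b_K$ on the $m$th space. Later work treats exact constants, Bayesian methods and uniform loss for continuous records (Strauch (2015), Nickl and Ray (2020), Aeckerle-Willems and Strauch (2022)). For discrete records, Oga and Koike (2024) obtain oracle inequalities for neural networks without reversibility, and Noguchi and Ogihara (2026) allow jumps. All these results require exact observations. One misplaced point can make a least squares fit arbitrarily large.

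We extend the oracle inequality to samples in which any $\varepsilon n$ points have been replaced:
$$\mathbb E\|\tilde b-b_K\|^2\le C\inf_m\Big\{\|b_K-b_m\|^2+\frac{D_m}{T}+\min\big(\varepsilon,\ \varepsilon^2\Lambda_m^2D_m\big)\Big\}. \tag{2}$$
Here $1/\Lambda_m$ is the smallest knot spacing of the space. We also prove that the resulting rates are optimal, with no logarithmic gap.

The usual reduction to regression does not suggest (2). The responses $(X_{(k+1)\Delta}-X_{k\Delta})/\Delta$ have variance of order $1/\Delta$. For independent Gaussian data with that variance, corruption can hide a shift of order $\varepsilon/\sqrt\Delta$ (Chen *et al.* (2018)). Our bound is free of $\Delta$ because the adversary alters positions, and its effect on increments cancels along the path.

Outliers in diffusion data have been studied in parametric models, see Rieder (2012), Nakagawa and Shimizu (2026) and Barick (2026). Lecestre (2023) estimates stationary laws robustly, and Ruwanpathirana and Tyagi (2026) treat corrupted linear systems. Nonparametric minimax rates under contamination are known for independent data, in regression (Du *et al.* (2018), Li and Neykov (2026)) and in density estimation (Liu and Gao (2019), Uppal *et al.* (2020)). We know of no earlier result of this kind for the drift of (1).

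Two ingredients are new. The first is a substitute for the difference of two least squares contrasts, on which each observation has influence $O(1/n)$ whatever $\Delta$. We insert it into a selection rule by pairwise tests, in the manner of Birgé (2006) and Baraud (2011). The second is a coupling of two diffusions whose drifts differ by a function $w$ oscillating at scale $h$. The coupled samples disagree on a fraction $O(h\|w\|_{L^1})$ of the times, whereas the sticky coupling bound of Eberle and Zimmer (2019) has order $\|w\|_\infty$.

The assumptions are listed in Section 2 and the spaces in Section 3. Section 4 contains the estimator and the results, and Section 5 some examples. The proofs occupy Section 6 and the Appendix.

## 2 Model and assumptions

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $M^*$ for a transpose, $A=\Sigma\Sigma^*$ and $K^+=[-1,2]^d$. A number $L\ge1$ is given.

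**Assumption 1.** *The functions $b$ and $\Sigma$ are $L$-Lipschitz, $|b(0)|\le L$ and $|\Sigma|\le L$.*

**Assumption 2.** *On $K^+$, the matrix $A$ is $\mathscr C^2$, with second derivatives bounded by $L$.*

**Assumption 3.** *The process is strictly stationary, $\mathbb E|X_0|^8\le L$, and its $\beta$-mixing coefficients satisfy $\beta_X(t)\le Le^{-t/L}$. The law of $X_0$ has a density $\pi$ with $1/L\le\pi\le L$ on $K$.*

**Assumption 4.** *$n\Delta^2\le L$ and $T=n\Delta\ge T_0$.*

Positive constants $c,C$, and the sufficiently large threshold $T_0$, depend only on $d$, $L$ and the spline degree $r$ fixed below. Note that $\Delta\le L/T$ is small.

Assumptions 1–5 of Schmisser (2013) imply our Assumptions 1–3 for some $L$ (see her Section 2). We require neither reversibility nor ellipticity.

Put $x_l=X_{l\Delta}$ and $\mathbf X=(x_0,\dots,x_n)$. Let $\mathscr F_l$ be generated by $X_0$ and $(W_t)_{t\le l\Delta}$. For two sequences, set $H(z,z')=\#\{l:z_l\ne z'_l\}$.

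**Assumption 5.** *The observation is a random sequence $\mathbf Z$ such that $H(\mathbf Z,\mathbf X)\le\varepsilon n$, where $0\le\varepsilon\le1$.*

The altered indices and their new values may depend on the whole path, on $(b,\Sigma)$, on the estimator and on extra randomness.

Functions on $K$ are extended by zero. We denote the norm of $L^2(K)$ by $\|\cdot\|$, and set
$$\|t\|_n^2=\frac1n\sum_{l<n}|t(x_l)|^2,\qquad \|t\|_{\rm Lip}=\sup_K|t|+\sup_{x\ne y\in K}\frac{|t(x)-t(y)|}{|x-y|}.$$

## 3 Approximation spaces

Fix $r\ge1$. Let $S_j$ be the space of $\mathscr C^{r-1}$ splines of degree $r$ on $[0,1]$ with knots $k2^{-j}$. To levels $(j_1,\dots,j_d)\in\mathbb N^d$ we attach two scalar spaces:

- the tensor space $S_{j_1}\otimes\dots\otimes S_{j_d}$;
- the additive space of functions $\sum_i g_i(x^i)$ with $g_i\in S_{j_i}$.

A model $\bar S_m$ is a product of $d$ such spaces, one for each component of the drift. Let $D_m$ be its dimension, $\Pi_m$ the orthogonal projection on it, and $b_m=\Pi_mb_K$. Let $\Lambda_m$ be the largest of the numbers $2^{j_i}$ that occur in it. We set
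$$\Gamma_m=\Lambda_m\sqrt{D_m},\qquad \mathscr M_n=\{m:\ D_m\le T/(\log T)^{d+3}\}.$$
Clearly $\Gamma_m^2\le D_m^3$ and $\sum_me^{-D_m}\le C$.

**Proposition 1.** *(i) Every $f\in\bar S_m+\bar S_{m'}$ satisfies $\|f\|_{\rm Lip}\le C(\Gamma_m+\Gamma_{m'})\|f\|$.*

*(ii) There is $B=B(d,r,L)$ such that, under Assumption 1, $\|b_m\|_{\rm Lip}\le B$ for all $m$.*

Let $\alpha\in[1,r]^d$ and $R>0$. We say that $b$ lies in the Besov ball $B^\alpha_{2,\infty}(R)$ if the following holds for all $i$ and $h>0$. The difference of $b$ of order $\lfloor\alpha_i\rfloor+1$ and step $h$ in the $i$th variable, taken where all its arguments lie in $K$, has $L^2$ norm at most $Rh^{\alpha_i}$. For such $b$, Jackson's inequality for splines gives
$$\|b_K-b_m\|\le C_\alpha R\sum_i2^{-j_i\alpha_i} \tag{3}$$
when every component uses the tensor space with levels $(j_i)$. The same holds with additive spaces when $b_K$ is additive. See DeVore and Lorentz (1993), and Propositions 4 and 5 of Schmisser (2013).

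## 4 Drift estimation

### 4.1 Notations

All statistics are defined for an arbitrary sequence $z=(z_0,\dots,z_n)$. Put
$$\delta_l=z_{l+1}-z_l,\qquad \rho_*=\Delta^{3/8},\qquad \tau=\Delta^{11/24},\qquad N=\lceil\Delta^{-1/2}\rceil .$$
Then $\tau^3=\Delta\rho_*$ and $\tau^2\le\rho_*\sqrt\Delta$.

We first need a bounded and nearly unbiased estimator of $A(x_l)$. We use cosines of increments, as do Todorov and Tauchen (2012), with a higher order bias correction in the spirit of Robins *et al.* (2008).

Fix $\Psi\in\mathscr C^4([-1,1])$ equal to $-2\log$ on $[e^{-2L^2},1]$. Let $(e_i)$ be the canonical basis and let $v$ be one of the vectors $e_i\pm e_j$. Set $U_l=\cos(\langle v,\delta_l\rangle/\sqrt\Delta)$ and, for $N\le l\le n-3$,
$$\bar U_l=\frac1N\sum_{k=l-N}^{l-1}U_k,\qquad \hat a_l(v)=\sum_{p=0}^3\frac{\Psi^{(p)}(\bar U_l)}{p!}\prod_{k=0}^{p-1}(U_{l+k}-\bar U_l).$$
The matrix $\hat A_l$ has entries $\frac14(\hat a_l(e_i+e_j)-\hat a_l(e_i-e_j))$.

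### 4.2 Comparison of two candidates

Let $t\ne t'$ be functions from $K$ to $\mathbb R^d$ with $\|t\|_{\rm Lip},\|t'\|_{\rm Lip}\le B$. Write
$$f=t'-t,\qquad \bar t=(t+t')/2,\qquad \ell=\|f\|_{\rm Lip}.$$
Least squares prefers $t'$ to $t$ when $\sum_l\langle f(z_l),\delta_l-\Delta\bar t(z_l)\rangle>0$. We replace each term by the increment of a bounded local primitive of $f$, taken over a window in which $f$ changes little. We then subtract the correction given by Itô's formula.

Define the local scale
$$\rho(x)=\min\big(|f(x)|/\ell,\ \operatorname{dist}(x,K^c)\big).$$
It is 1-Lipschitz on $\mathbb R^d$, vanishes outside $K$, and is at most $1/2$. Call an index $k$ *active* if $1\le k\Delta\le T-2$ and $\rho_k:=\rho(z_k)\ge\rho_*$.

Fix a smooth function $\chi$ equal to $1$ for $|y|\le1/4$ and to $0$ for $|y|\ge1/2$. Let $\eta\in(0,1)$ be a small constant, chosen in Section 6.3. For active $k$, let $J_k$ be the least element of $\{1,2,4,\dots\}$ such that $J_k\Delta\ge\eta\rho_k^2$, and set
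$$g_k(y)=\ell\rho_k\Big\langle\frac{f(z_k)}{|f(z_k)|},\,y-z_k\Big\rangle\,\chi\Big(\frac{y-z_k}{\rho_k}\Big).$$
For $k\le l<k+J_k$, define
$$E_{k,l}=g_k(z_{l+1})-g_k(z_l)-\langle\nabla g_k(z_l),\delta_l\rangle-\tfrac12\delta_l^*\nabla^2g_k(z_l)\delta_l,$$
$$c_{k,l}=\Delta\langle\nabla g_k(z_l),\bar t(z_l)\rangle+\tfrac\Delta2\operatorname{Tr}\big(\nabla^2g_k(z_l)\hat A_l\big)+E_{k,l}\mathbb 1_{|\delta_l|\le\tau}.$$
Since $J_k\Delta\le1$, all these indices $l$ lie in $[N,n-3]$. The comparison statistic is
$$\Phi(t,t';z)=\frac1T\sum_{k\text{ active}}\frac1{J_k}\Big(g_k(z_{k+J_k})-\sum_{l=k}^{k+J_k-1}c_{k,l}\Big), \tag{4}$$
with $\Phi(t,t;z)=0$. It is antisymmetric in $(t,t')$.

**Proposition 2.** *For all sequences $z,z'$,*
$$|\Phi(t,t';z)-\Phi(t,t';z')|\le C\|t-t'\|_{\rm Lip}\,H(z,z')/n .$$

**Proposition 3.** *Let Assumptions 1–4 hold and put $\theta=(\log T)^{-(d+2)/2}$. On a possibly enlarged probability space, there are an event $\Omega_n$ and a variable $\omega_n\ge0$, not depending on $(t,t')$, such that $\mathbb P(\Omega_n^c)+\mathbb E\omega_n\le C/T$ and the following holds. For every $y>0$, the probability that $\Omega_n$ occurs and*
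$$\Phi(t,t';\mathbf X)>-c\big(\|f\|^2+\|f\|_n^2\big)+C\big(\|b_K-t\|_n^2+\omega_n+\Delta^{3/4}\ell+y\big)$$
*is at most $C\exp\big(-cT\min(\|f\|^2+y,\theta)\big)$.*

### 4.3 Adaptive estimation

For $m\in\mathscr M_n$, let $\mathscr N_m$ be a maximal $\sqrt{D_m/T}$-separated subset of $\{t\in\bar S_m:\|t\|_{\rm Lip}\le B\}$ for the norm $\|\cdot\|$. Let $\mathscr N$ be the union of these finite sets.

Choose a nominal corruption level $\bar\varepsilon\in[0,1]$ and define
$$q_m(e)=\min(e,\,e^2\Gamma_m^2),\qquad \operatorname{pen}(m)=\kappa\Big(\frac{D_m}T+q_m(\bar\varepsilon)\Big).$$
For $t\in\mathscr N$, put $\operatorname{pen}(t)=\min\{\operatorname{pen}(m):t\in\mathscr N_m\}$. The estimator $\tilde b$ minimizes over $\mathscr N$ the criterion
$$\Upsilon(t)=\max_{t'\in\mathscr N}\big[\Phi(t,t';\mathbf Z)-\operatorname{pen}(t')\big]+\operatorname{pen}(t).$$

**Theorem 1.** *There is $\kappa_0=\kappa_0(d,r,L)$ such that, under Assumptions 1–5 and for $\kappa\ge\kappa_0$,*
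$$\mathbb E\big(\|\tilde b-b_K\|^2+\|\tilde b-b_K\|_n^2\big)\le C\inf_{m\in\mathscr M_n}\big(\|b_K-b_m\|^2+\operatorname{pen}(m)\big)+C\varepsilon\,\mathbb 1_{\varepsilon>\bar\varepsilon}.$$

The choice $\bar\varepsilon=\varepsilon$ gives (2). The choice $\bar\varepsilon=0$ needs no information on the corruption and costs at most $C\varepsilon$. For $\varepsilon=\bar\varepsilon=0$ we recover the bound of Schmisser's Theorem 2, summed over the components.

### 4.4 Optimal rates

Let $\mathscr P(\alpha,R)$ be the class of diffusions satisfying Assumptions 1–3 with $b\in B^\alpha_{2,\infty}(R)$. Let $\mathscr P^+(\alpha,R)$ be the subclass in which $b_K$ is additive. With $\alpha_-=\min_i\alpha_i$, set
$$\gamma=\sum_i\frac1{\alpha_i}\ \text{ for }\mathscr P,\qquad \gamma=\frac1{\alpha_-}\ \text{ for }\mathscr P^+,\qquad \mu=\gamma+\frac2{\alpha_-},$$
$$\mathcal R(T,\varepsilon)=T^{-2/(2+\gamma)}+\min\big(\varepsilon,\ \varepsilon^{4/(2+\mu)}\big).$$
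In this subsection and its proofs, $L$ exceeds a constant $L_0(d)$, and constants may also depend on $\alpha$ and $R$.

**Theorem 2.** *Under Assumption 4, for each of the two classes and all $\varepsilon\in[0,1]$,*
$$c\,\mathcal R(T,\varepsilon)\le\inf_{\hat b}\ \sup\ \mathbb E\|\hat b(\mathbf Z)-b_K\|^2\le C\,\mathcal R(T,\varepsilon).$$
*The supremum runs over the class and over all $\mathbf Z$ satisfying Assumption 5. The upper bound is attained by $\tilde b$ with $\kappa=\kappa_0$ and $\bar\varepsilon=\varepsilon$, which uses neither $\alpha$, nor $R$, nor additivity. The lower bound already holds for $\Sigma=Id$ and gradient drifts.*

The last statement describes what is possible when $\varepsilon$ is unknown. Liu and Gao (2019) found the same dichotomy in density estimation.

**Proposition 4.** *(i) For each class there is an estimator, not depending on $\varepsilon$, whose maximal risk is at most $C\mathcal R(T,\varepsilon)$ for every $\varepsilon$.*

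*(ii) Let $(\hat b_n)$ be estimators whose risk on uncorrupted data tends to zero for every diffusion satisfying Assumptions 1–3 with a $\mathscr C^\infty$ drift. Take $b(x)=-x$ and $\Sigma=Id$. Then, for every fixed $\varepsilon\in(0,1]$,*
$$\liminf_n\ \sup_{\mathbf Z}\ \mathbb E\|\hat b_n(\mathbf Z)-b_K\|^2\ge c\,\varepsilon.$$

## 5 Examples and comments

**Isotropic classes.** When all the $\alpha_i$ equal $\alpha$, the rate without corruption is $T^{-2\alpha/(2\alpha+d)}$. Theorem 2 gives two regimes.

| Smoothness | Cost of corruption | Largest order of $\varepsilon$ that leaves the rate unchanged |
|---|---|---|
| $1\le\alpha\le1+d/2$ | $\varepsilon$ | $T^{-2\alpha/(2\alpha+d)}$ |
| $\alpha\ge1+d/2$ | $\varepsilon^{4\alpha/(2\alpha+d+2)}$ | $T^{-(2\alpha+d+2)/(4\alpha+2d)}$ |

**Additive drifts.** The same table applies with $d$ replaced by $1$. Both terms of the rate are thus free of the dimension.

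**Ornstein–Uhlenbeck process.** A linear drift belongs to the smallest model, so Theorem 1 with $\bar\varepsilon=\varepsilon$ gives the risk $C(1/T+\varepsilon^2)$. By Proposition 4(ii), a consistent procedure that ignores $\varepsilon$ pays $\varepsilon$ in place of $\varepsilon^2$. Hence the last term of Theorem 1 cannot be improved for $\bar\varepsilon=0$.

**Limitations.** The tuning constants depend on the a priori bound $L$, while Schmisser's penalty only uses a bound on $A$. Also, $\tilde b$ is obtained by a search over exponentially many candidates. We do not claim a polynomial time algorithm.

## 6 Proofs

### 6.1 Proof of Proposition 1

We may treat each component separately. Let $\Pi^{(i)}_j$ be the projection on $S_j$ acting on the $i$th variable, and let $\Pi^{(i)}_{-1}$ be integration in that variable. These operators commute, because the $S_j$ are nested and contain the constants. The projections on the tensor and additive spaces are
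$$\prod_i\Pi^{(i)}_{j_i}\qquad\text{and}\qquad\sum_i\Pi^{(i)}_{j_i}\prod_{k\ne i}\Pi^{(k)}_{-1}-(d-1)\prod_k\Pi^{(k)}_{-1}.$$
So all the $\Pi_m$ commute.

(i) Equivalence of norms for polynomials, rescaled to each cell, gives $\|f\|_{\rm Lip}\le C\Gamma_m\|f\|$ on a tensor space. On an additive space, write $f$ as the orthogonal sum of a constant and of centered univariate splines, and argue on each term. If $f\in\bar S_m+\bar S_{m'}$, commutation shows that $f-\Pi_mf\in\bar S_{m'}$. Both $\Pi_mf$ and $f-\Pi_mf$ have norm at most $\|f\|$, which proves (i).

(ii) The projection $\Pi_j$ on $S_j$ is bounded in $L^\infty$ by a constant depending only on $r$ (de Boor (1976)). With Jackson's inequality, this gives $\|\Pi_jg-g\|_\infty\le C2^{-j}$ for 1-Lipschitz $g$. On each cell the polynomial $\Pi_jg$ then oscillates by at most $C2^{-j}$, so its derivative is bounded by $C$. Hence every $\Pi^{(i)}_j$ is bounded for $\|\cdot\|_{\rm Lip}$, uniformly in $j$. □

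### 6.2 Proof of Proposition 2

The next lemma is proved in the Appendix.

**Lemma 1.** *(i) For all $z,z'$, we have $|\hat A_l(z)|\le C$ and $\sum_l|\hat A_l(z)-\hat A_l(z')|\le CH(z,z')$.*

*(ii) For $z=\mathbf X$, let $\zeta_l=\delta_l\delta_l^*\mathbb 1_{|\delta_l|\le\tau}-\Delta\hat A_l$. This matrix is $\mathscr F_{l+3}$-measurable, $|\zeta_l|\le C\tau^2$, and*
$$\mathbb E\big[\mathbb 1_K(x_l)\,|\mathbb E(\zeta_l\mid\mathscr F_l)|^2\big]\le C\Delta^4 .$$

The function $g_k$ is supported in the closed ball $B_k\subset K$ of center $z_k$ and radius $\rho_k/2$. Moreover
$$|\nabla^pg_k|\le C\ell\rho_k^{2-p},\qquad 0\le p\le3. \tag{5}$$
Since $J_k\Delta\ge\eta\rho_k^2$ and $\tau^3/\rho_k\le\Delta$, it follows that
$$|g_k|/J_k\le C\ell\Delta,\qquad |c_{k,l}|\le C\ell\Delta. \tag{6}$$

If $y\in B_k$, then $2\rho(y)/3\le\rho_k\le2\rho(y)$. For a given $y$, the power of two $J_k$ therefore takes at most five values among such $k$. Consequently, for all $y$ and $l$,
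$$\sum_{k:\ y\in B_k,\ k\le l<k+J_k}\frac1{J_k}\le5,\qquad \#\{k:\ y\in B_k,\ k+J_k=l\}\le5. \tag{7}$$

It suffices to treat sequences that differ at a single index $i$. By (6), the term $k=i$ of the sum in (4) changes by at most $C\ell\Delta$. For $k\ne i$, the activity of $k$, the number $J_k$ and the function $g_k$ are unchanged. Three kinds of changes remain.

- The end terms with $k+J_k=i$ contribute at most $C\ell\Delta$, by (6) and (7) with $y=z_i$ and $y=z'_i$.
- For $l\in\{i-1,i\}$, the term $c_{k,l}$ vanishes unless $z_l$ or $z_{l+1}$ lies in $B_k$. By (6) and (7), $\sum_k|c_{k,l}|/J_k\le C\ell\Delta$ for both sequences.
- For the other $l$, only $\hat A_l$ changes. By (5), (7) and Lemma 1(i), the contribution is at most $C\ell\Delta\sum_l|\hat A_l(z)-\hat A_l(z')|\le C\ell\Delta$.

Division by $T=n\Delta$ ends the proof. □

### 6.3 Proof of Proposition 3

Throughout, $z=\mathbf X$ and $s=\|f\|^2+y$.

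**Step 1: decomposition.** Put $\lambda=1/(2+2\sqrt d)$. Let $\Omega'$ be the event that $|\delta_l|\le\lambda\tau(1+|x_l|)$ for all $l<n$. The standard bound $\mathbb E(|\delta_l|^p\mid\mathscr F_l)\le C_p\Delta^{p/2}(1+|x_l|)^p$, with $p=72$, gives
$$\mathbb P(\Omega'^c)\le Cn\Delta^3\le C/T.$$
On $\Omega'$, if $x_l$ or $x_{l+1}$ lies in $K$, then $1+|x_l|\le1/\lambda$, and so $|\delta_l|\le\tau$. The indicator in $c_{k,l}$ can thus be removed.

Define the $\mathscr F_l$-measurable weights
$$F_l=\sum_k\frac{\nabla g_k(x_l)}{J_k},\qquad G_l=\sum_k\frac{\nabla^2g_k(x_l)}{J_k},$$
where the sums run over active $k$ with $k\le l<k+J_k$. When $x_l\in B_k$, we have $\ell\rho_*\le\ell\rho_k\le2|f(x_l)|$. Hence (5) and (7) give
$$|F_l|\le C|f(x_l)|,\qquad |G_l|\le C|f(x_l)|/\rho_*. \tag{8}$$

Since $g_k(x_k)=0$, we can write $g_k(x_{k+J_k})$ as a telescoping sum. On $\Omega'$, this yields
$$T\,\Phi(t,t';\mathbf X)=\sum_l\langle F_l,\delta_l-\Delta\bar t(x_l)\rangle+\frac12\sum_l\operatorname{Tr}(G_l\zeta_l).$$
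As $\bar t=t+f/2$, we obtain $\Phi=-V/2+M+Q$, where
$$V=\frac1n\sum_l\langle F_l,f(x_l)\rangle,$$
$$M=\frac1T\sum_l\Big\langle F_l,\int_{l\Delta}^{(l+1)\Delta}\Sigma(X_u)dW_u\Big\rangle+\frac1{2T}\sum_l\operatorname{Tr}\big(G_l[\zeta_l-\mathbb E(\zeta_l\mid\mathscr F_l)]\big),$$
$$Q=\frac1n\sum_l\langle F_l,(b-t)(x_l)+I_l\rangle+\frac1{2T}\sum_l\operatorname{Tr}\big(G_l\,\mathbb E(\zeta_l\mid\mathscr F_l)\big),$$
and $I_l=\Delta^{-1}\int_{l\Delta}^{(l+1)\Delta}(b(X_u)-b(x_l))du$. Set
$$\omega_n=\frac1n\sum_{l=N}^{n-3}\mathbb 1_K(x_l)\Big(|I_l|^2+\frac{|\mathbb E(\zeta_l\mid\mathscr F_l)|^2}{\Delta^2\rho_*^2}\Big).$$
Assumption 1 and Lemma 1(ii) give $\mathbb E\omega_n\le C\Delta\le C/T$. By (8) and the Cauchy–Schwarz inequality,
$$|Q|\le C\|f\|_n\big(\|b_K-t\|_n+\sqrt{\omega_n}\big). \tag{9}$$

**Step 2: the mean of $V$.** Write $V=n^{-1}\sum_kV_k$, where $V_k=0$ for inactive $k$, and otherwise
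$$V_k=\frac1{J_k}\sum_{l=k}^{k+J_k-1}\langle\nabla g_k(x_l),f(x_l)\rangle .$$
On $B_k$ we have $|f|\le\frac32|f(x_k)|$. So each scalar product is at most $C\ell\rho_k|f(x_k)|$ in absolute value, and $|V_k|\le C|f(x_k)|^2$. If $|x_l-x_k|\le\rho_k/4$, the scalar product is at least $\frac34\ell\rho_k|f(x_k)|$.

Since $(l-k)\Delta\le2\eta\rho_k^2$, Chebyshev's inequality gives $\mathbb P(|x_l-x_k|>\rho_k/4\mid\mathscr F_k)\le C\eta$. None of these constants depends on $\eta$. We fix $\eta$ so small that, for active $k$,
$$\mathbb E(V_k\mid\mathscr F_k)\ge\tfrac12\ell\rho_k|f(x_k)|\ge\tfrac12\ell^2\rho_k^2 .$$
At least $n/2$ indices satisfy $1\le k\Delta\le T-2$. Therefore
$$\mathbb EV\ge\frac{\ell^2}{4L}\Big(\int_K\rho^2-\rho_*^2\Big).$$

To bound the integral from below, let $o$ be the center of $K$. Put $\varphi=|f|/\ell$ and $\Theta(x)=x+\lambda\varphi(x)(o-x)$. The map $\Theta$ sends $K$ into $K$, and $\Theta-Id$ is $\frac12$-Lipschitz. So $\Theta$ is injective, with Jacobian at least $2^{-d}$. Furthermore, $\operatorname{dist}(\Theta(x),K^c)\ge\lambda\varphi(x)/2$ and $\varphi(\Theta(x))\ge\frac34\varphi(x)$. A change of variables gives $\int_K\rho^2\ge c\int_K\varphi^2$. As $\ell\le2B$, there is $c_0>0$ such that
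$$\mathbb EV\ge2c_0\|f\|^2-C\Delta^{3/4}\ell. \tag{10}$$
Put $a=c_0/5$.

**Step 3: concentration of $V$ and $\|f\|_n^2$.** Let $p=2+2L\log T$, and consider the pieces of path on $[jp,(j+1)p+1]$ for $0\le j\le T/p$. Pieces with indices of the same parity are at distance at least $p-1$.

By Berbee's lemma (1979), the even pieces have independent copies, each of which differs from the original with probability at most $\beta_X(p-1)\le L/T^2$. The same holds for the odd pieces. Let $\Omega''$ be the event that all copies equal the originals, and set $\Omega_n=\Omega'\cap\Omega''$. Then $\mathbb P(\Omega_n^c)\le C/T$.

Let $\xi_k$ be either $V_k$ or $|f(x_k)|^2$. The block sum $\Delta\sum_{jp\le k\Delta<(j+1)p}\xi_k$ is a function of the $j$th piece, bounded by $Cp\|f\|_\infty^2$. The first absolute moments of these sums add up to at most $CTs$, so their variances add up to at most $CTsp\|f\|_\infty^2$. Apply Bernstein's inequality to the even and odd copies. On $\Omega''$, we get
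$$V\ge\mathbb EV-as,\qquad\|f\|_n^2\le(L+1)s, \tag{11}$$
except with probability $C\exp(-cTs/(p\|f\|_\infty^2))$.

Since $\|f\|_{\rm Lip}\le2B$, integration near a maximum point of $|f|$ gives $\|f\|_\infty^{d+2}\le C\|f\|^2\le Cs$. Hence
$$\frac{s}{p\|f\|^2_\infty}\ge\frac{c\,s^{d/(d+2)}}{\log T}\ge c\min(s,\theta).$$

**Step 4: the martingale term.** Split the second sum in $M$ according to $l$ modulo 3. Then $TM$ is a sum of four martingales $M^{(i)}$.

By (8), the stochastic integral has bracket at most $CT\|f\|_n^2$. The increments of the other three have the predictable bound $C|f(x_l)|\tau^2/\rho_*\le C|f(x_l)|\sqrt\Delta$. The exponential supermartingale in the first case, and Hoeffding's lemma in the others, give for all $u>0$
$$\mathbb E\exp\big(uM^{(i)}-Cu^2T\|f\|_n^2\big)\le1 .$$
Taking for $u$ a small constant, we get $\mathbb P(M>as,\ \|f\|_n^2\le(L+1)s)\le4e^{-cTs}$.

**Conclusion.** Under (11), inequality (9) gives $|Q|\le as+C(\|b_K-t\|_n^2+\omega_n)$. Thus, on $\Omega_n$ and outside the exceptional events,
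$$\Phi\le-c_0\|f\|^2+\tfrac52as+C\big(\|b_K-t\|_n^2+\omega_n+\Delta^{3/4}\ell\big).$$
Here $\frac52as=\frac{c_0}2(\|f\|^2+y)$. Finally, (11) gives $\|f\|^2\ge\|f\|_n^2/(L+1)-y$, and the result follows. □

### 6.4 Proof of Theorem 1

Fix $m\in\mathscr M_n$. By Proposition 1(ii), some $t_*\in\mathscr N_m$ satisfies $\|t_*-b_m\|^2\le D_m/T$.

**Union bound.** By comparison of volumes, at most $(1+4j)^{D_{m'}}$ points of $\mathscr N_{m'}$ lie within distance $j\sqrt{D_{m'}/T}$ of $t_*$. Therefore
$$\sum_{t\in\mathscr N_{m'}}e^{-cT\|t-t_*\|^2}\le\sum_{j\ge1}\big((1+4j)e^{-c(j-1)^2}\big)^{D_{m'}}\le e^{CD_{m'}}.$$
Likewise $\log\#\mathscr N_{m'}\le CD_{m'}\log T$. So $\log\#\mathscr N\le CT/(\log T)^{d+2}$, and $\#\mathscr N\,e^{-cT\theta}\le C/T$.

Let $\xi>0$. Apply Proposition 3 to each pair $(t_*,t)$ with $t\in\mathscr N_{m'}$, taking $y=(\kappa_1D_{m'}+\xi)/T$ for a large constant $\kappa_1$. Then use Proposition 2 to pass from $\mathbf X$ to $\mathbf Z$. Write $d(t)^2=\|t-t_*\|^2+\|t-t_*\|_n^2$. With probability at least $1-Ce^{-c\xi}-C/T$, for all $m'$ and all $t\in\mathscr N_{m'}$,
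$$\Phi(t_*,t;\mathbf Z)\le-c\,d(t)^2+C\Big(\|b_K-t_*\|_n^2+\omega_n+\frac{D_{m'}+\xi}T+(\varepsilon+\Delta^{3/4})\|t-t_*\|_{\rm Lip}\Big). \tag{12}$$

**The Lipschitz term.** By Proposition 1(i), $\|t-t_*\|_{\rm Lip}\le\min(2B,\,C(\Gamma_m+\Gamma_{m'})\|t-t_*\|)$. Hence, for all $e\ge0$ and $a>0$,
$$e\|t-t_*\|_{\rm Lip}\le a\|t-t_*\|^2+C_a\big(q_m(e)+q_{m'}(e)\big). \tag{13}$$
We use this with $e=\varepsilon$ and with $e=\Delta^{3/4}$. In the first case, $q_m(\varepsilon)\le q_m(\bar\varepsilon)+\varepsilon\mathbb 1_{\varepsilon>\bar\varepsilon}$. In the second, a weighted geometric mean gives
$$q_m(\Delta^{3/4})\le(\Delta^{3/4})^{2/3}(\Delta^{3/2}D_m^3)^{1/3}=\Delta D_m\le LD_m/T .$$
Choose $a$ small and then $\kappa_0$ large. Inequality (12) becomes
$$\Phi(t_*,t;\mathbf Z)\le-c\,d(t)^2+\operatorname{pen}(t)+\Xi\qquad\text{for all }t\in\mathscr N,$$
where
$$\Xi=\operatorname{pen}(m)+C\big(\|b_K-t_*\|_n^2+\omega_n+\varepsilon\mathbb 1_{\varepsilon>\bar\varepsilon}+\xi/T\big).$$

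**Selection.** It follows that $\Upsilon(t_*)\le\Xi+\operatorname{pen}(m)$. By antisymmetry,
$$\Upsilon(\tilde b)\ge-\Phi(t_*,\tilde b;\mathbf Z)-\operatorname{pen}(t_*)+\operatorname{pen}(\tilde b)\ge c\,d(\tilde b)^2-\Xi-\operatorname{pen}(m).$$
Since $\Upsilon(\tilde b)\le\Upsilon(t_*)$, we get $c\,d(\tilde b)^2\le2\Xi+2\operatorname{pen}(m)$.

We always have $d(\tilde b)^2\le8B^2$, so the term $C/T$ in the probability contributes at most $C/T$ to the mean. Integration in $\xi$ gives
$$\mathbb E\,d(\tilde b)^2\le C\big(\operatorname{pen}(m)+\mathbb E\|b_K-t_*\|_n^2+\varepsilon\mathbb 1_{\varepsilon>\bar\varepsilon}+1/T\big).$$
It remains to note that $\mathbb E\|b_K-t_*\|_n^2\le L\|b_K-t_*\|^2\le L(\|b_K-b_m\|^2+D_m/T)$, and to use the triangle inequality. □

### 6.5 Proof of Theorem 2

**Upper bound.** For $s\in(0,1]$, let $m(s)$ be the tensor or additive model, according to the class, with levels $j_i=\lceil\alpha_i^{-1}\log_2(1/s)\rceil$. By (3),
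$$\|b_K-b_{m(s)}\|\le C_1s,\qquad D_{m(s)}\le Cs^{-\gamma},\qquad\Gamma_{m(s)}^2\le Cs^{-\mu}. \tag{14}$$
Take $s=T^{-1/(2+\gamma)}$ if $\mu\ge2$, and $s=\max(T^{-1/(2+\gamma)},\varepsilon^{2/(2+\mu)})$ otherwise. Since $\gamma\le d$, this model belongs to $\mathscr M_n$. Theorem 1 gives the bound.

**Perturbations.** For the lower bound it is enough to treat $\mathscr P(\alpha,R)$ with $\alpha_1=\alpha_-$. For $\mathscr P^+$, apply the one-dimensional construction to the first coordinate, and let the others be independent Ornstein–Uhlenbeck processes.

Take $\Sigma=Id$, $b^0(x)=-x$ and $\pi^0(x)\propto e^{-|x|^2}$. Fix a nonzero $\phi\in\mathscr C_c^\infty((0,1)^d)$ whose moments of orders $0,1,2$ in the first variable vanish for all values of the other variables. For $s\in(0,1]$, put
$$h_i=s^{1/\alpha_i},\qquad v=\prod_ih_i=s^\gamma,\qquad\psi(x)=a\,h_1\,\phi(x^1/h_1,\dots,x^d/h_d).$$
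Here $0<a\le c_1h_1$, and $c_1$ is a small constant. Then $\pi^1=\pi^0+\psi$ is a positive density. The diffusion with drift
$$b^1=\tfrac12\nabla\log\pi^1=b^0+w,\qquad w=\tfrac12\nabla\log(1+\psi/\pi^0),$$
is reversible with respect to $\pi^1$.

Since $h_1\le h_i\le1$, we have $|\partial_i^kw|\le C_ka\,h_i^{-k}$. Poincaré's inequality in the first variable gives $\|w\|\ge h_1^{-1}\|\log(1+\psi/\pi^0)\|/2$. Hence
$$c\,a^2v\le\|w\|^2\le Ca^2v. \tag{15}$$
The differences of $w$ that enter the definition of the Besov ball have norm at most
$$Ca\sqrt v\,\min(1,h/h_i)^{\lfloor\alpha_i\rfloor+1}\le C(a\sqrt v/s)\,h^{\alpha_i}. \tag{16}$$
Those of $b^0$ vanish.

Let $P^0_u$ and $P^1_u$ be the two semigroups, and write $\sigma=\min(u,1)$. Let $[\cdot]_{1/2}$ be the Hölder seminorm of order $1/2$. For Borel $g$ with $|g|\le1$,
$$|\nabla^kP^0_ug|\le Ce^{-u}\sigma^{-k/2}\ \ (1\le k\le3),\qquad|\nabla P^1_ug|\le C\sigma^{-1/2},\qquad[\nabla P^1_ug]_{1/2}\le C\sigma^{-3/4}. \tag{17}$$
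The first bound comes from the Gaussian kernel. For the others, let $g$ be smooth with bounded derivatives and $u\le1$. Duhamel's formula reads
$$P^1_ug=P^0_ug+\int_0^uP^0_{u-u'}\langle w,\nabla P^1_{u'}g\rangle\,du'.$$
The finite number $S=\sup_{u\le1}\sqrt u\,\|\nabla P^1_ug\|_\infty$ thus satisfies $S\le C+C\|w\|_\infty S$. So $S\le C$ when $c_1$ is small. The same formula bounds the Hölder seminorm by $Cu^{-3/4}+C\int_0^u(u-u')^{-3/4}u'^{-1/2}du'$. These bounds extend to Borel $g$ by bounded pointwise limits, and to $u>1$ by the semigroup property.

For small $c_1$, the function $w$ is $\frac12$-Lipschitz. Two solutions driven by the same Brownian motion then approach each other at rate $e^{-u/2}$. Together with (17) at time 1, this gives $\beta_X(u)\le Ce^{-u/2}$. So Assumptions 1–3 hold for $L\ge L_0(d)$. The same arguments apply to sums of translates of $\psi$ with disjoint supports in $K$.

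**The term in $T$.** Take $\mathbf Z=\mathbf X$, $s=T^{-1/(2+\gamma)}$ and $a=c_1s\le c_1h_1$. Place in $K$ a family of $\prod_i\lfloor1/h_i\rfloor\ge2^{-d}/v$ disjoint open boxes with sides $h_i$. For each subset of the boxes, add the corresponding translates of $\psi$ to $\pi^0$. Bound (16) holds with $\sqrt v$ replaced by $1$, so all these diffusions belong to the class.

Suppose two subsets differ by one box. By Girsanov's formula, the Kullback divergence between the two stationary laws on $[0,T]$ is at most $C(1+T)a^2v\le Cc_1^2$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) and (15) bound the maximal risk from below by $c\,v^{-1}a^2v\ge c\,T^{-2/(2+\gamma)}$.

**The term in $\varepsilon$.** We return to a single perturbation $\psi$.

**Lemma 2.** *The stationary samples $\mathbf X^0$ and $\mathbf X^1$, with drifts $b^0$ and $b^1$, can be coupled so that*
$$\mathbb E\,H(\mathbf X^0,\mathbf X^1)\le C(n+1)\,a\,h_1v .$$

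*Proof.* The metric $H$ is bounded and lower semicontinuous. By the Kantorovich–Rubinstein theorem (Villani (2003), Theorem 1.14), the minimal value of $\mathbb EH$ is the supremum of $\mathbb EF(\mathbf X^1)-\mathbb EF(\mathbf X^0)$ over measurable $F$ with $|F(z)-F(z')|\le H(z,z')$. Fix such an $F$.

Let $\mathbf X'$ be the sample with drift $b^0$ and initial density $\pi^1$. The oscillation of $F$ is at most $n+1$, so
$$|\mathbb EF(\mathbf X')-\mathbb EF(\mathbf X^0)|\le(n+1)\|\psi\|_{L^1}\le C(n+1)ah_1v .$$

Now let $t$ be a time off the sampling grid. Let $F_t(z)$ be the mean of $F$ when the samples before $t$ are frozen at those of $X^1$, and the later ones come from the $b^0$-diffusion started from $z$ at time $t$. Between grid points, $F_t(z)$ is smooth and solves the backward equation for $b^0$. Itô's formula on each grid interval gives
$$\mathbb EF(\mathbf X^1)-\mathbb EF(\mathbf X')=\int_0^T\mathscr L_t(F)\,dt,\qquad\mathscr L_t(F)=\mathbb E\big\langle w(X^1_t),\nabla F_t(X^1_t)\big\rangle. \tag{18}$$
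To pass to the limit at the right end of an interval, note that $F_t(X_t)$ is a bounded martingale under the law of the $b^0$-diffusion. It converges almost surely to its value at the grid point. The two path laws are equivalent by Girsanov's theorem, so this remains true for $X^1$.

For fixed $t$, replace the arguments of $F$ by $0$ one at a time, in increasing order of $u_k=|k\Delta-t|$. This writes $F=F(0)+\sum_kF^{(k)}$, where $|F^{(k)}|\le1$ and $F^{(k)}$ only involves samples at distance at least $u_k$ from $t$. The functional $\mathscr L_t$ is linear and vanishes on constants.

Fix $k$, put $u=u_k$, and extend $X^1$ to a stationary process indexed by $\mathbb R$. Let $G(x,y)$ be the mean of $F^{(k)}$ when the past is that of $X^1$ given $X^1_{t-u}=x$, and the future is an independent $b^0$-diffusion started from $y$ at time $t+u$. Then $|G|\le1$. By the Markov property and reversibility of $X^1$,
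$$\mathscr L_t(F^{(k)})=\int\langle\pi^1(z)w(z),\mathcal G(z)\rangle\,dz,$$
where
$$\mathcal G(z)=\nabla_{z'}\iint G(x,y)\,P^1_u(z,dx)\,P^0_u(z',dy)\Big|_{z'=z}.$$
Applying (17) in each variable separately, we get
$$|\mathcal G|\le Ce^{-u}\sigma^{-1/2},\qquad[\nabla\mathcal G]_{1/2}\le Ce^{-u}\sigma^{-5/4}.$$

The field $\pi^1w=\frac12\nabla\psi+z\psi$ has $L^1$ norm at most $Cav$. It is supported in $\{0\le z^1\le h_1\}$, and its moments of orders $0$ and $1$ in $z^1$ vanish. We may therefore subtract from $\mathcal G$ its first order Taylor polynomial in $z^1$ at $0$. This gives
$$|\mathscr L_t(F^{(k)})|\le\nu(u):=Cav\,e^{-u}\min\big(\sigma^{-1/2},\ h_1^{3/2}\sigma^{-5/4}\big).$$
Splitting the integral at $u=h_1^2$ shows that $\int_0^\infty\nu\le Cavh_1$. Hence (18) is at most
$$\sum_{k=0}^n\int_0^T\nu(|k\Delta-t|)\,dt\le C(n+1)ah_1v.\qquad\square$$

Let $\varepsilon>0$. Choose $s$ such that $\min(s^\mu,s^{1+\mu/2})=\varepsilon$, and take $a=c_1\min(h_1,s/\sqrt v)$. By (16), both diffusions belong to the class. Moreover,
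$$ah_1v=c_1\varepsilon,\qquad a^2v=c_1^2\min(s^\mu,s^2)=c_1^2\min\big(\varepsilon,\varepsilon^{4/(2+\mu)}\big).$$
For small $c_1$, Lemma 2 and Markov's inequality show that the event $\mathcal A=\{H(\mathbf X^0,\mathbf X^1)\le\varepsilon n\}$ has probability at least $1/2$.

Under $b^0$, let the adversary output $\mathbf Z=\mathbf X^1$ on $\mathcal A$ and $\mathbf Z=\mathbf X^0$ elsewhere. Under $b^1$, let it change nothing. The two observations agree on $\mathcal A$. So every estimator satisfies
$$\mathbb E\|\hat b(\mathbf Z)-b^0_K\|^2+\mathbb E\|\hat b(\mathbf X^1)-b^1_K\|^2\ge\tfrac14\|w\|^2\ge c\min\big(\varepsilon,\varepsilon^{4/(2+\mu)}\big). \tag{19}$$
Together with the term in $T$, this proves the lower bound. □

### 6.6 Proof of Proposition 4

(i) If $\mu\ge2$, use $\tilde b$ with $\bar\varepsilon=0$.

If $\mu<2$, also take $\bar\varepsilon=0$, but keep only the nested models $m_j=m(2^{-j})$ of (14). Build the nets from those $t$ that satisfy in addition $\|t-\Pi_{m_j}t\|\le C_12^{-j}$ for all $j\ge0$. The projections of $b_K$ on these models satisfy this constraint, so the proof of Theorem 1 still applies.

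Let $f$ be a difference of two candidates. Decomposing $f$ along the nested spaces gives, for every $j$,
$$\|f\|_{\rm Lip}\le C2^{j\mu/2}\|f\|+C\sum_{i\ge j}2^{i\mu/2-i}\le C2^{j\mu/2}\big(\|f\|+2^{-j}\big).$$
For $\varepsilon>0$, take $2^{-j}$ of order $\varepsilon^{2/(2+\mu)}$. Then $\varepsilon\|f\|_{\rm Lip}\le a\|f\|^2+C_a\varepsilon^{4/(2+\mu)}$ for every $a>0$. Using this in place of (13) for $e=\varepsilon$ replaces the last term of Theorem 1 by $C\varepsilon^{4/(2+\mu)}$. We conclude by (14), with $s$ dyadic and of order $T^{-1/(2+\gamma)}$.

(ii) Apply (19) with $\alpha=(1,\dots,1)$, so that $\mu=d+2$ and the right side is $c\varepsilon$. The drift $b^1$ is $\mathscr C^\infty$ and depends on $\varepsilon$ but not on $n$. The second term on the left therefore tends to zero. □

## A Additional proofs

### A.1 Proof of Lemma 1

(i) The quantity $\hat a_l(v)$ is a bounded Lipschitz function of $(\bar U_l,U_l,U_{l+1},U_{l+2})\in[-1,1]^4$. Changing one point changes two consecutive $U_k$. This affects the last three arguments for at most four values of $l$. It changes $\bar U_l$ by at most $4/N$, for at most $N+1$ values of $l$. Summation gives (i).

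(ii) Measurability is clear, and $|\zeta_l|\le C\tau^2$ because $\Delta\le\tau^2$. Let $K'=[-1/2,3/2]^d$, and let $\mathbb E_x$ refer to the diffusion started at $x$. Uniformly for $x\in K'$ and $s\le\Delta$, in every $L^p$,
$$X_s-x=O(\sqrt\Delta),\qquad X_s-x-\Sigma(x)W_s=O(\Delta). \tag{20}$$
Also $\mathbb E_x(X_s-x)=O(\Delta)$. If $G$ is bounded on $\mathbb R^d$ and $\mathscr C^2$ on $K^+$, then
$$G(y)=G(x)+\nabla G(x)(y-x)+O(|y-x|^2),\qquad x\in K',\ y\in\mathbb R^d. \tag{21}$$

*The squared increment.* Itô's formula and (21) for $G=A$ give $\mathbb E_x\delta_0\delta_0^*=\Delta A(x)+O(\Delta^2)$. Moreover $\mathbb E_x|\delta_0|^2\mathbb 1_{|\delta_0|>\tau}\le\tau^{-24}\mathbb E_x|\delta_0|^{26}=O(\Delta^2)$. It remains to show that, for each $v$,
$$\mathbb E\big[\mathbb 1_K(x_l)\,|\mathbb E(\hat a_l(v)\mid\mathscr F_l)-v^*A(x_l)v|^2\big]\le C\Delta^2. \tag{22}$$

*One cosine.* Put $u(x)=\exp(-v^*A(x)v/2)$, so that $\Psi(u(x))=v^*A(x)v$. Fix $x\in K'$ and set $\vartheta_s=\langle v,X_s-x\rangle/\sqrt\Delta$. Itô's formula for $u(x)^{1-s/\Delta}\cos\vartheta_s$ gives
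$$\mathbb E_xU_0-u(x)=-\int_0^\Delta u(x)^{1-s/\Delta}\,\mathbb E_x\Big[\frac{v^*(A(X_s)-A(x))v}{2\Delta}\cos\vartheta_s+\frac{\langle v,b(X_s)\rangle}{\sqrt\Delta}\sin\vartheta_s\Big]ds .$$
In the bracket, replace $A(X_s)-A(x)$ by its linear part, $b(X_s)$ by $b(x)$, and $X_s-x$ by $\Sigma(x)W_s$. By (20) and (21), the expectation changes by $O(1)$. The new bracket is odd in $W_s$, so its mean is zero. Hence $\mathbb E_xU_0=u(x)+O(\Delta)$.

The same replacement and symmetry give $\mathbb E_x[(U_0-c)\delta_0]=O(\Delta)$, uniformly for $c\in[-1,1]$. By (21), it follows that
$$\mathbb E_x[(U_0-c)G(X_\Delta)]=(u(x)-c)G(x)+O(\Delta),\qquad x\in K'. \tag{23}$$

*Products of cosines.* Starting from $x\in K$, the probability that $X_\Delta$ or $X_{2\Delta}$ lies outside $K'$ is $O(\Delta)$. Apply (23) successively, from the last factor to the first, with $G$ a power of $u-c$. For $p\le3$, this gives
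$$\mathbb E_x\prod_{k<p}(U_k-c)=(u(x)-c)^p+O(\Delta).$$
Now $\bar U_l$ is $\mathscr F_l$-measurable. By the Markov property and Taylor's formula for $\Psi$, on the event $\{x_l\in K\}$,
$$\mathbb E(\hat a_l(v)\mid\mathscr F_l)=\Psi(u(x_l))+O\big(\Delta+|\bar U_l-u(x_l)|^4\big). \tag{24}$$

*The average $\bar U_l$.* Let $U'_k=\cos(\langle v,\Sigma(x_k)(W_{(k+1)\Delta}-W_{k\Delta})\rangle/\sqrt\Delta)$. By Assumptions 1 and 3, the following bounds hold in $L^8$.

- Each difference $U_k-U'_k$ is $O(\sqrt\Delta)$.
- The $U'_k-u(x_k)$ are bounded martingale differences, so their average over $N$ indices is $O(N^{-1/2})$.
- The function $u$ is Lipschitz, so $u(x_k)-u(x_l)=O(\sqrt{N\Delta})$ for $l-N\le k<l$.

All three terms are $O(\Delta^{1/4})$. Thus $\mathbb E|\bar U_l-u(x_l)|^8\le C\Delta^2$, and (24) implies (22). □
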